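# A Tight Regret Analysis for Hidden Bandits via a Multi-Scale Testing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hidden bandit problem of Feige, Koren and Tennenholtz, which isolates the difficulty of competing with stateful policies under bandit feedback. The player never sees which of two arms she is on, and a switch takes her from the decoy arm to the reference arm with probability $p$. For constant $p$, the minimax regret over $T$ rounds was known to lie between $\Omega(T/\log^{3/2}T)$ and $O(T\log\log T/\log^{1/4}T)$. We close this gap: the minimax regret is $\Theta(T/\log T)$. More precisely, it is $\Theta(T\sqrt{\log(1/p)}/\log T)$, uniformly over $\exp(-c\log T/(\log\log T)^2)\le p\le 1/2$. As a consequence, the regret against a set $\Pi$ of $S$-state policies is $O(T\sqrt{\log(2|\Pi|S)}/\log T)$ in the corresponding range. This raises the known exponent of $\log T$ from $1/4$ to $1$ and improves the dependence on $|\Pi|S$ exponentially.

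## 1. Introduction

A stateful policy is a finite automaton that chooses an action from its state and updates the state using the reward it receives. A bandit learner who deviates from such a policy even once misses a reward that the policy saw, and so loses track of its state. She can guess the state, but she cannot check the guess. Importance weighting, the basis of adversarial bandit algorithms, is therefore unavailable.

Feige, Koren and Tennenholtz [1] captured this obstacle in the *hidden bandit problem*. A reference arm has rewards fixed in advance, and a decoy arm has adaptively chosen rewards. The player can stay or switch, and is never told which arm she is on. They showed that sublinear regret is possible, and that the saving over linear regret is only polylogarithmic. Their bounds, listed in Table 1, differ by more than a factor of $\log^{5/4}T$. To our knowledge, neither has been improved.

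| Bound | Hidden bandit | Stateful policies |
|---|---|---|
| Upper [1] | $\frac{T\log\log T}{\sqrt p\,\log^{1/4}T}$ | $\frac{\sqrt{\lvert\Pi\rvert S}\;T\log\log T}{\log^{1/4}T}$ |
| Lower [1] | $\frac{T}{\log^{3/2}T}$ for $p=1/2$ | $\frac{T}{\log^{3/2}T}$ for constant $\lvert\Pi\rvert,S$ |
| **Upper (this work)** | $\frac{T\sqrt{\log(1/p)}}{\log T}$ | $\frac{T\sqrt{\log(2\lvert\Pi\rvert S)}}{\log T}$ |
| **Lower (this work)** | $\frac{T\sqrt{\log(1/p)}}{\log T}$ | $\frac{T\log S}{\log^{3/2}T}$ for $\lvert\Pi\rvert=S$ |

*Table 1. Orders of expected regret. The parameter ranges are given in Section 4.*

This leaves the following question.

> *What is the minimax regret of the hidden bandit problem, as a function of the horizon $T$ and the probability $p$?*

**Our Contribution:** We determine it up to absolute constants.

- Theorem 1 gives the upper bound. Our algorithm, Multi-Scale Testing (MST), compares the rewards after a switch with those before it at many time scales at once. A persistent gap accumulates across scales, whereas the fluctuations of a bounded reward sequence cancel.
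- The duration of each test is random, with a law that makes the expected earnings of the test proportional to its expected score. A decoy can therefore pass only by paying the player.
- Theorem 2 gives the matching lower bound. We construct an adversary under which the law of the observed rewards is the same for every player, although the reference arm has a higher mean.
- Corollary 2 transfers the upper bound to stateful policies. Theorem 3 shows that it is tight within a factor of $\log\log T$ at the upper end of its range of $S$. For constant $|\Pi|$ and $S$, we narrow the gap in that model but do not close it.

**Related works:** Three lines of work are relevant.

**Learning in reactive environments:** Regret bounds with a polynomial saving are available when the effect of past actions vanishes after a bounded time [2, 3]. Here a wrong guess can stay wrong forever, so those methods do not apply.

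**Multi-scale arguments:** The algorithm of [1] rests on a local repetition lemma, by which a bounded sequence is nearly constant at a typical scale. Related variance decompositions appear in [4, 5], and we use one as well. Those arguments select one scale, while our score aggregates many. Random durations with a tail of order $1/a$ come from randomized multi-level Monte Carlo [6, 7]. Our stopping rule is a sequential test in the style of Wald.

**Lower bounds:** The lower bound of [1] adapts the multi-scale random walk of [8], and Theorem 3 follows that approach. Theorem 2 uses a different argument. Its Gaussian covariance is built from the skew-circulant diagonalization that Mathias [9] used to study triangular truncation.

## 2. Setup

**Hidden bandits.** The adversary fixes reference rewards $x_1,\dots,x_T\in[0,1]$. It chooses the decoy reward of each round in $[0,1]$, possibly at random, using the history of arms, actions and rewards. It does not see the player's private coins.

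The player starts on the reference arm with probability $p/(1+p)$. In round $i$, she observes only the reward $y_i$ of her current arm, and then chooses *stay* or *switch*. A switch from the reference arm leads to the decoy. A switch from the decoy leads to the reference arm with probability $p$, and otherwise leaves her on the decoy. The regret is $\mathbb E\sum_i(x_i-y_i)$, and $\mathcal R(T,p)$ denotes its minimax value.

**Stateful policies.** A policy consists of an initial state in $[S]$, a map from states to actions, and a map from a state and a reward to the next state. The rewards of all actions lie in $[0,1]$ and are fixed in advance. The player knows a finite set $\Pi$ of policies, receives bandit feedback, and competes with the best policy in $\Pi$.

Our upper bound needs only the following property, which the hidden bandit problem has.

**Assumption 1.** The sequence $x$ is fixed in advance, and all rewards lie in $[0,1]$. A player on the reference arm receives $x_i$, and remains there if she stays. After any history, choosing between stay and switch by a fair coin puts her on the reference arm with probability at least $p/2$.

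Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We set
$$K=\ln(6/p),\qquad J=e^7,\qquad \rho=\frac1{17K},\qquad \mu(\varepsilon)=\frac{\rho\varepsilon}{8J}.$$

A *situation* is an environment satisfying Assumption 1, together with its complete history at the start of some round. A *procedure of length $L$* controls the next $L$ rounds, using fresh coins and only the rewards of those rounds.

We work with pairs (Play, Launch) of procedures of equal length. In a given situation, define:

- $g$: the expected regret per round if Play is run;
- $f$: the probability of being on the reference arm after the last action if Launch is run;
- $v\in[0,1/4]$: the empirical variance of $x$ over these $L$ rounds.

**Definition 1.** The pair is *$\varepsilon$-certified* if, in every situation,
$$f\ge e^{-K}\qquad\text{and}\qquad g\le\varepsilon(1+v)-\mu(\varepsilon)\ln(1/f).\tag{1}$$

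In particular, $g\le5\varepsilon/4$. The last term says that an adversary who makes Launch unreliable must make Play more profitable.

For $L=1$, let Play stay and let Launch toss a fair coin. This pair is $2$-certified, since $g\le1$, $f\ge p/2$ and $\mu(2)K\le1$.

## 3. Proposed Algorithm

MST repeatedly refines an $\varepsilon$-certified pair of length $L$, with $\varepsilon\le2$, into a longer pair with a smaller $\varepsilon$. The new pair acts on $n$ *slots* of $L$ rounds each.

**Parameters.** Let $C_1$ be the absolute constant of Lemma 2, and put $C_2=12C_1+5$ and $w_a=1/(a+K)$. Let $A$ be the smallest integer for which
$$H:=\sum_{a=1}^Aw_a\ \ge\ 8JC_2\Big(1+\frac1{\varepsilon\sqrt K}\Big).$$
Define
$$h=\frac{\varepsilon H}{8J},\qquad\beta=\frac\rho H,\qquad m=\Big\lceil\frac{4J}{\beta w_A}\Big\rceil,\qquad n=m+2A.$$
Writing $\mu=\mu(\varepsilon)$, these choices give
$$\mu=\beta h,\qquad h\ge C_2(\varepsilon+K^{-1/2}),\qquad m/n\ge1-\rho.\tag{2}$$
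The $m$ slots $A+1,\dots,n-A$ are called *eligible*.

**Random schedule.** Let $\ell\in\{0,\dots,A\}$ have tail
$$F_a:=\Pr(\ell\ge a)=\beta w_a,\qquad1\le a\le A,\tag{3}$$
so that $\mathbb E\ell=\rho$. Partition the integers into *segments* by a stationary renewal process with segment lengths distributed as $1+\ell$. A segment starts at any given slot with probability $\lambda=1/(1+\rho)$. Conditionally on that event, the segment lengths to its left and right are i.i.d.

A slot is *clean* if it forms a segment by itself. When a segment starts at $s$, put
$$u_a=\Pr(s-a\text{ is clean}\mid\text{a segment starts at }s),\qquad\omega_a=\frac{\mathbf 1\{s-a\text{ is clean}\}}{u_a}.$$
With $\bar y_t$ the average reward received in slot $t$, the *score* of this segment is
$$Z_k=\sum_{a=1}^kw_a\,(\bar y_{s+a}-\omega_a\bar y_{s-a}).\tag{4}$$

Finally, let $\nu=m\lambda\beta w_A$ be the expected number of segments with an eligible start and $\ell=A$. Set $\kappa=J/\nu$, which is at most $1/2$.

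---

**Algorithm 1: Refinement step of MST**

**Play′**

1. Draw the schedule privately.
2. When a segment with $\ell\ge1$ starts at an eligible slot $s$, run Launch in slot $s$. Then *hold*, that is, always stay, in slots $s+1,\dots,s+\ell$.
3. Stop this hold after slot $s+k$ if $Z_k<-h$. The hold *passes* if $\ell=A$, it is never stopped, and $Z_A\ge\varepsilon H-h$.
4. Run Play in every slot not used for a launch or a hold.

**Launch′** chooses one of three branches uniformly at random.

1. Stay until the last round, and then toss a fair coin.
2. Draw a uniform eligible slot $s$. Run Play′ before slot $s$, run Launch in slot $s$, and stay afterwards.
3. Run Play′. Whenever a hold passes, *commit* with probability $\kappa$, that is, stay for all remaining rounds.

---

MST starts from the one-round pair with $\varepsilon=2$ and replaces $\varepsilon$ by $\varepsilon-\mu(\varepsilon)$ after each refinement. It takes the last pair whose length is at most $\sqrt T$, runs its Play procedure repeatedly, and stays during any leftover rounds.

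The same weights appear in (3) and (4) for two reasons. In (4), they make the fluctuations of $x$ cancel, while a gap of $\varepsilon$ contributes $\varepsilon H$. In (3), they ensure that each age counts equally in the score and in the expected reward. Since a decoy does not know $\ell$, it gains nothing by behaving well at some ages and badly at others.

## 4. Main Results

**Theorem 1.** *Let Assumption 1 hold, with $p\in(0,1]$ and $T\ge2$. The expected regret of MST is at most*
$$CT\left[\frac{\sqrt K}{\ln T}+\exp\Big(-\frac{c\ln T}{K\ln(2K)}\Big)\right].$$
*In particular, there is an absolute constant $c_0>0$ such that the regret is $O(T\sqrt K/\ln T)$ whenever*
$$T\ge16\quad\text{and}\quad K\le c_0\ln T/(\ln\ln T)^2.\tag{5}$$

**Theorem 2.** *For $T\ge2$ and $p\le1/2$,*
$$\mathcal R(T,p)\ge cT\min\Big\{1,\frac{\sqrt{\ln(1/p)}}{\ln T}\Big\}.$$
*For $1/2<p<1$, we have $\mathcal R(T,p)\ge c(1-p)T/\ln T$. Both bounds hold with rewards in $\{0,1\}$.*

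Together, these answer the question of Section 1.

**Corollary 1.** *For every fixed $p\in(0,1)$, $\mathcal R(T,p)=\Theta(T/\ln T)$. For all $p\le1/2$ satisfying (5), and with absolute constants,*
$$\mathcal R(T,p)=\Theta\Big(\frac{T\sqrt{\ln(1/p)}}{\ln T}\Big).$$

We next turn to stateful policies.

**Corollary 2.** *The bounds of Theorem 1 hold for the regret against any set $\Pi$ of $S$-state policies, with $K=\ln(6|\Pi|S)$.*

**Theorem 3.** *For $4\le S\le T$, there is a set of $S$ policies with $S$ states against which every player has worst-case expected regret at least $cT\ln S/\ln^{3/2}T$.*

When $\ln S$ is of order $\ln T/(\ln\ln T)^2$ and (5) holds, the last two bounds differ by a factor of $O(\ln\ln T)$. The upper bound of [1] is trivial once $|\Pi|S\ge\sqrt{\ln T}$. The adversary of Theorem 2 uses the adaptivity of the decoy, so that theorem does not transfer to stateful policies.

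## 5. Proof Outline

In Sections 5.1–5.3, we fix an $\varepsilon$-certified pair and a situation, and consider a run of Play′.

### 5.1. Analysis of the Score

Let $\bar x_t$ and $v_t$ be the mean and variance of $x$ in slot $t$. Let $\bar v$ be the average of the $v_t$, and let $V$ be the empirical variance of $\bar x_1,\dots,\bar x_n$. The variance of $x$ over all $nL$ rounds is $v'=\bar v+V$.

Let $g_t$ and $f_t$ be the values of $g$ and $f$ in the situation at the start of slot $t$. Define
$$b_t=\bar x_t-\varepsilon(1+v_t),\qquad D_t=b_t-\bar y_t,\qquad e_t=\varepsilon(1+v_t)-g_t.$$
The sequence $b_t$ is deterministic. By (1), $e_t\ge\mu\ln(1/f_t)\ge0$. If Play is run in slot $t$, then $D_t$ has conditional mean $-e_t$ given the past and the entire schedule.

For an eligible segment start $s$, define $U_k=\sum_{a\le k}w_a\omega_ae_{s-a}\ge0$ and
$$\Xi_k=\sum_{a\le k}w_a\Big[(b_{s+a}-b_{s-a})+(1-\omega_a)b_{s-a}+\omega_a(D_{s-a}+e_{s-a})\Big].\tag{6}$$
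Expanding the definitions gives
$$\sum_{a\le k}w_aD_{s+a}=\Xi_k-U_k-Z_k.\tag{7}$$

Put $\Xi^*=\max_{k\le A}|\Xi_k|$. Both $\Xi^*$ and $U_A$ are determined before slot $s$ begins. Let $\mathbb E^s$ denote expectation given that a segment with $\ell=A$ starts at $s$. Let $\bar{\mathbb E}$ be its average over eligible $s$, and let $\bar{\mathbb P}$ be the corresponding probability.

**Lemma 1.** *We have $u_a\ge(1-\rho)^2$, so $0\le\omega_a\le1+3\rho\le2$. For any deterministic $z_1,\dots,z_A\in[0,1]$,*
$$\mathbb E^s\max_{k\le A}\Big|\sum_{a\le k}w_az_a(\omega_a-1)\Big|\le C\sqrt\rho.$$

**Lemma 2.** *For an absolute constant $C_1$,*
$$\sigma:=\bar{\mathbb E}\,\Xi^*\le C_1\big(\sqrt V+\varepsilon+K^{-1/2}\big).$$

Thus the noise in the score does not grow with $H$.

### 5.2. Regret Analysis

Let $g'$ and $f'$ refer to the refined pair. Define
$$q=\bar{\mathbb P}(\text{the hold passes}),\qquad\Gamma=\sum_{t=1}^n\mathbb E\big[e_t\mathbf 1\{t\text{ is clean}\}\big],\qquad\bar e=\frac{\Gamma}{m\lambda(1-F_1)}.$$

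**Lemma 3.** *The regret of Play′ satisfies*
$$g'\le\varepsilon(1+\bar v)-(1-3\rho)\bar e+\mu\Big(1+\frac{\sigma+3/K}h\Big)-4J\mu q.$$

### 5.3. Analysis of the Launch Procedure

Frequent passes lower the regret. If passes are rare, the third branch of Launch′ examines many candidates before committing, which raises its chance of finding the reference arm.

**Lemma 4.** *We have $f'\ge e^{-K}$ and*
$$\mu\ln(1/f')\le(1-3\rho)\bar e+\mu\Big(\frac{7\sigma}h-4\Big)+4J\mu q.$$

The terms in $\bar e$ and $q$, which the adversary controls, cancel when the two lemmas are added.

**Theorem 4.** *The refined pair is $(\varepsilon-\mu)$-certified, and $\ln n\le C\big(1/(\varepsilon\sqrt K)+\ln(2K)\big)$.*

Iterating Theorem 4 proves Theorem 1.

### 5.4. Lower Bound Analysis

The first step removes the player from the problem.

**Lemma 5.** *Let $p<1$. Suppose that random vectors $X,Y\in\{0,1\}^T$ satisfy, almost surely,*
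$$\Pr(Y_{>s}=X_{>s}\mid Y_{\le s},X_{>s})\ge p\qquad\text{for }0\le s<T.\tag{8}$$
*Then $\mathcal R(T,p)\ge\sum_t\mathbb E(X_t-Y_t)$.*

We obtain such a pair by changing one coordinate at a time along the following chain of distributions.

**Lemma 6.** *For $p\le1/2$ and $T\ge2$, there are distributions $P_0,\dots,P_T$ on $\{0,1\}^T$ such that:*

*(a) $P_{s-1}$ and $P_s$ have the same marginal on the coordinates other than $s$;*

*(b) $P_s\le(1+1/p)P_T$ pointwise, for every $s$;*

*(c) the mean of each coordinate under $P_0$ exceeds its mean under $P_T$ by at least $c\min\{1,\sqrt{\ln(1/p)}/\ln T\}$.*

## 6. Conclusions

We have determined the minimax regret of the hidden bandit problem, including its dependence on $p$ in the range (5). We have not optimized the constants, which are very large. Two questions remain. The first is the rate for $p$ below that range. The second concerns stateful policies with constant $|\Pi|$ and $S$, where the optimal exponent of $\log T$ now lies between $1$ and $3/2$. By Theorem 2, an exponent above $1$ cannot come from a reduction to hidden bandits with an adaptive decoy.

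## A. Proof of Lemma 1

Call slot $s-a$ *position $a$*. We generate the segments to the left of $s$ from i.i.d. copies $\ell_1,\ell_2,\dots$ of $\ell$. Let $R_j$ indicate that a segment begins at position $j$ when read leftwards, with $R_1=1$. That segment covers positions $j,\dots,j+\ell_j$. Then $R_j$ depends only on $\ell_1,\dots,\ell_{j-1}$, and the indicator that position $a$ is clean is $c_a=R_a\mathbf 1\{\ell_a=0\}$.

Put $F_k=0$ for $k\notin\{1,\dots,A\}$, and $\phi_j(k)=\mathbf 1\{\ell_j\ge k\}-F_k$ for $k\ge1$. Each position is covered exactly once, so
$$R_a+\sum_{j<a}F_{a-j}R_j=1-\sum_{j<a}R_j\phi_j(a-j).\tag{9}$$
Taking expectations gives $\mathbb ER_a\ge1-\rho$. Hence $u_a=(1-F_1)\mathbb ER_a\ge(1-\rho)^2$.

**A martingale representation.** The convolution on the left of (9) has inverse kernel $\Psi=\sum_{i\ge0}(-F)^{*i}$, with $\|\Psi\|_1\le1/(1-\rho)\le2$. Moreover,
$$c_a-u_a=(1-F_1)(R_a-\mathbb ER_a)-R_a\phi_a(1).$$
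Subtract expectations in (9) and invert. For any deterministic $\alpha$ supported on $\{1,\dots,A\}$, we obtain $\sum_a\alpha_a(c_a-u_a)=\sum_j\Delta_j(\alpha)$, where
$$\Delta_j(\alpha)=-R_j\sum_{k\ge1}\phi_j(k)\Big[\alpha_j\mathbf 1\{k=1\}+(1-F_1)\sum_{i\ge0}\Psi_i\alpha_{j+k+i}\Big].$$
These are martingale differences. Each is linear in $\alpha$ and involves only the entries $\alpha_a$ with $a\ge j$.

Suppose that $d\ge j$ and $|\alpha_a|\le2/(\max(a,d)+K)$ for all $a\ge j$. With $r=d+K$, the bracket is at most $6/\max(k,r)$ in absolute value. Using $F_k\le\beta/k$ and $\sum_{i\le k}1/\max(i,r)\le2\sqrt{k/r}$, we get
$$\mathbb E\Delta_j(\alpha)^2\le36\,\mathbb E\Big(\sum_{k\le\ell}\frac1{\max(k,r)}\Big)^2\le72\sum_{k\ge1}\frac\beta k\cdot\frac{2\sqrt{k/r}}{\max(k,r)}\le C\beta w_d.\tag{10}$$

**The maximal bound.** Take $\alpha_a=w_az_a/u_a\in[0,2w_a]$, and let $M_d=\sum_{a\le d}\alpha_a(c_a-u_a)$. Let $\alpha^{>d}$ be the restriction of $\alpha$ to positions above $d$. Then
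$$M_d=\sum_{j\le d}\Delta_j(\alpha)-\sum_{j\le d}\Delta_j(\alpha^{>d}).$$
By (10) with $d=j$ and Doob's inequality, the maximum of the first sum has second moment at most $C\beta H=C\rho$. For each fixed $d$, the second sum has second moment at most $C\beta dw_d\le C\beta$.

Since $w_a\le1/2$ and $H\ge1$, there is a grid of $O(H)$ indices, containing $0$ and $A$, with total weight at most $1$ between consecutive indices. Bounding a maximum of squares by their sum gives
$$\mathbb E\max_{d\in\text{grid}}M_d^2\le C\rho.$$
If $d\le k\le d'$ for consecutive grid indices, then $z_a(\omega_a-1)\le3\rho$ implies $M_{d'}-3\rho\le M_k\le M_d+3\rho$. The lemma follows. ∎

## B. Proof of Lemma 2

We use the maximal inequality for the discrete Hilbert transform [10, 11]: for every $z\in\ell^2(\mathbb Z)$,
$$\sum_{s\in\mathbb Z}\ \sup_{k\ge1}\Big|\sum_{a=1}^k\frac{z_{s+a}-z_{s-a}}a\Big|^2\le C\sum_{t\in\mathbb Z}z_t^2.\tag{11}$$
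We bound the three terms of (6) separately.

For the first term, let $z_t$ be $b_t$ minus the average of $b_1,\dots,b_n$ for $1\le t\le n$, and zero elsewhere. Then $\sum_tz_t^2\le n(\sqrt V+\varepsilon)^2$. The factors $aw_a$ are increasing and lie in $[0,1]$. By Abel summation, replacing $1/a$ by $w_a$ at most doubles the supremum in (11). Since $n\le2m$, the first term contributes at most $C(\sqrt V+\varepsilon)$.

For the second term, we have $|b_t|\le3$. Applying Lemma 1 to the positive and negative parts of $b_{s-a}/3$ gives a contribution of at most $C\sqrt\rho\le CK^{-1/2}$.

For the third term, condition on the schedule. The variables $\omega_a(D_{s-a}+e_{s-a})$ are then martingale differences in forward time, bounded by $2$. A sum over $a\le k$ is a difference of two forward partial sums. By Doob's inequality, the contribution is at most $C(\sum_aw_a^2)^{1/2}\le CK^{-1/2}$.

None of these constants depends on $C_2$. ∎

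## C. Proof of Lemma 3

By definition, $n\big(g'-\varepsilon(1+\bar v)\big)=\mathbb E\sum_tD_t$. The slots in which Play is run include all clean slots, so they contribute at most $-\Gamma$.

Fix an eligible $s$. A launch occurs there with probability $\lambda\beta w_1$, and $D_s\le1$. This contributes at most $\lambda\beta/K$.

Let $\tau$ be the first $k$ with $Z_k<-h$, or $A$ if there is none. Given that a segment starts at $s$, its value of $\ell$ is independent of the past. On the event $\ell\ge a$, the game through slot $s+a$ does not depend on $\ell$. By (3), the hold therefore contributes exactly
$$\lambda\sum_{a\le A}F_a\,\mathbb E^s\big[D_{s+a}\mathbf 1\{\tau\ge a\}\big]=\lambda\beta\,\mathbb E^s\sum_{a\le\tau}w_aD_{s+a}.$$

Each increment of the score is at least $-2/K$, so $Z_\tau\ge\varepsilon H\mathbf 1\{\text{pass}\}-h-2/K$. By (7) and $U_\tau\ge0$,
$$\sum_{a\le\tau}w_aD_{s+a}\le\Xi^*+h+2/K-\varepsilon H\mathbf 1\{\text{pass}\}.$$
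Summing over $s$ gives
$$g'-\varepsilon(1+\bar v)\le-\frac\Gamma n+\frac{m\lambda}n\,\beta\big(\sigma+h+3/K-\varepsilon Hq\big).$$
Now $\Gamma/n\ge(1-\rho)^3\bar e\ge(1-3\rho)\bar e$ and $m\lambda/n\in[1/2,1]$. Substituting $\beta=\mu/h$ and $\beta\varepsilon H=8J\mu$ completes the proof. ∎

## D. Proof of Lemma 4

The first branch succeeds with probability at least $p/2$, so $f'\ge p/6=e^{-K}$. The second succeeds with probability at least $\lambda\bar{\mathbb E}f_s\ge\frac12\bar{\mathbb E}f_s$.

For the third branch, define the event $\mathcal G=\{\Xi^*+U_A\le h\}$, which is determined before slot $s$. Suppose that $\mathcal G$ holds, $\ell=A$, and the launch in slot $s$ succeeds. Then $D_{s+a}\le-\varepsilon$ throughout the hold. By (7), $Z_k\ge\varepsilon\sum_{a\le k}w_a-h$ for every $k$, so the hold passes.

Let $N_s$ count the holds that pass before slot $s$ under Play′. The third branch agrees with Play′ until it commits. Its success probability is therefore at least
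$$\sum_{s\text{ eligible}}\lambda\beta w_A\,\mathbb E^s\big[(1-\kappa)^{N_s}\kappa f_s\mathbf 1_{\mathcal G}\big]=J\,\bar{\mathbb E}\big[(1-\kappa)^{N_s}f_s\mathbf 1_{\mathcal G}\big].$$
The last two branches together give $f'\ge\frac16\bar{\mathbb E}\big[f_s(1-\kappa)^{N_s}J^{\mathbf 1_{\mathcal G}}\big]$. By Jensen's inequality and $\ln(1-\kappa)\ge-2\kappa$,
$$\ln(1/f')\le\ln6-7+\bar{\mathbb E}\ln(1/f_s)+7\,\bar{\mathbb P}(\mathcal G^c)+2\kappa\bar{\mathbb E}N_s.\tag{12}$$

We bound the last three terms. Any nonnegative variable $W$ determined before slot $s$ satisfies
$$\mathbb E^sW=\mathbb E[W\mid\text{a segment starts at }s]\le\mathbb EW/\lambda.\tag{13}$$

First, the expected total number of passes is $\nu q$. By (13), $2\kappa\bar{\mathbb E}N_s\le2\kappa\nu q/\lambda\le4Jq$.

Second, (13) and $\omega_a\le2$ give $\bar{\mathbb E}U_A\le2H\Gamma/(m\lambda)\le2H\bar e$. Markov's inequality and $\mu H/h=\rho$ then give
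$$7\mu\,\bar{\mathbb P}(\mathcal G^c)\le7\mu\sigma/h+14\rho\bar e.$$

Third, $\mathbb E[e_s\mathbf 1\{s\text{ is clean}\}]=\lambda(1-F_1)\mathbb E^se_s$, so $\bar{\mathbb E}e_s\le\bar e$. By (1), $\mu\ln(1/f_s)$ is at most $e_s$ and also at most $\mu K$. Averaging these two bounds with weights $1-1/K$ and $1/K$ yields
$$\mu\,\bar{\mathbb E}\ln(1/f_s)\le(1-17\rho)\bar e+\mu.$$

Multiply (12) by $\mu$, substitute the three estimates, and use $\ln6<2$. ∎

## E. Proof of Theorem 4

Adding Lemmas 3 and 4 gives
$$g'+\mu\ln(1/f')\le\varepsilon(1+\bar v)-3\mu+\mu\,\frac{8\sigma+3/K}h.$$
By Lemma 2, (2) and the choice of $C_2$,
$$\frac{8\sigma+3/K}h\le\frac23\big(1+\sqrt{KV}\big)\le1+\frac{KV}3.$$
Since $\mu K\le\varepsilon$ and $v'=\bar v+V\le1/4$, we obtain
$$g'+\mu\ln(1/f')\le\varepsilon(1+v')-2\mu\le(\varepsilon-\mu)(1+v').$$
The function $\mu(\cdot)$ is increasing and $\ln(1/f')\ge0$, so (1) holds with $\varepsilon-\mu$ in place of $\varepsilon$.

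Finally, $H\ge\ln\frac{A+K+1}{K+1}$, so $A+K\le(K+1)e^H$ and $n\le CK^2He^H$. The minimality of $A$ gives $H\le C(1+1/(\varepsilon\sqrt K))$, which proves the bound on $\ln n$. ∎

## F. Proof of Theorem 1 and Corollary 2

Let $\theta=1/(136J)$. After $j$ refinements, the pair is $\varepsilon_j$-certified with $\varepsilon_j=2(1-\theta/K)^j$. Denote its length by $L_j$. Since $\sum_{i\le j}1/\varepsilon_i\le K/(\theta\varepsilon_j)$, Theorem 4 gives
$$\ln L_{j+1}\le C\Big(\frac{\sqrt K}{\varepsilon_j}+(j+1)\ln(2K)\Big).$$

Let $j$ be the last index with $L_j\le\sqrt T$. The regret of MST is at most $\frac54\varepsilon_jT+\sqrt T$. As $\ln L_{j+1}>\frac12\ln T$, either $\varepsilon_j\le C\sqrt K/\ln T$ or $j+1\ge c\ln T/\ln(2K)$. In the second case,
$$\varepsilon_j\le4e^{-\theta(j+1)/K}\le4\exp\Big(-\frac{c\ln T}{K\ln(2K)}\Big).$$
This proves the general bound. Under (5), with $c_0$ small enough, the exponential is at most $1/\ln T$.

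For Corollary 2, the player keeps a pair consisting of a policy and a state, and plays the action it prescribes. To stay, she updates the state using the observed reward. To switch, she draws a new pair uniformly. Say that she is on the reference arm when her pair is the best policy together with its true current state. The rewards of that policy are fixed in advance, so Assumption 1 holds with $p=1/(|\Pi|S)$. ∎

## G. Proof of Lemma 5

Let $Q_s$ be the conditional law of $Y_{>s}$ given $(Y_{\le s},X_{>s})$. The adversary draws the reference sequence $X$ in advance. It also keeps a script $\hat Y\in\{0,1\}^T$, and the decoy pays $\hat Y_t$ in round $t$.

The adversary redraws $\hat Y_{>s}$ at the start ($s=0$), and whenever the player switches after round $s<T$. Let $\alpha$ be the probability, given the history, that her new arm is the reference arm. The rules give $\alpha\le p$.

- If the new arm is the reference arm, set $\hat Y_{>s}=X_{>s}$.
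- Otherwise, draw $\hat Y_{>s}$ from $\big(Q_s(\cdot\mid\hat Y_{\le s},X_{>s})-\alpha\delta_{X_{>s}}\big)/(1-\alpha)$. This is a probability distribution by (8).

Averaged over the new arm, the suffix is drawn from $Q_s$. Whenever the player is on the reference arm, the remaining script equals the remaining part of $X$. She therefore always receives the scripted reward.

Fix the player's coins. We claim that, just before round $s+1$, the pair $(\hat Y,X_{>s})$ has the law of $(Y,X_{>s})$. This holds for $s=0$. For the inductive step, dropping $X_s$ preserves the equality of laws. The decision to switch is a function of $\hat Y_{\le s}$. Redrawing $\hat Y_{>s}$ from its conditional law on such an event also preserves the joint law.

Hence the rewards of every player have the law of $Y$, and her expected regret is $\sum_t\mathbb E(X_t-Y_t)$. ∎

## H. Proof of Lemma 6

For $0\le s\le T$, define $z^s\in\{-1,1\}^T$ by $z^s_t=-1$ for $t\le s$ and $z^s_t=1$ for $t>s$. For $0\le j<T$, let $\varphi_j=(2j+1)\pi/T$, and set
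$$\gamma=\frac1T\sum_{j=0}^{T-1}\frac1{\sin(\varphi_j/2)}.$$
The bound $\sin x\ge\frac2\pi\min(x,\pi-x)$ on $[0,\pi]$ gives $1<\gamma\le2+\ln T$.

The vectors $(T^{-1/2}e^{\mathrm i\varphi_jt})_{t=1}^T$ form an orthonormal basis. Let $\Sigma$ have these eigenvectors, with eigenvalues $1/(\gamma\sin(\varphi_j/2))$. It is positive definite and has unit diagonal. It is real, because the indices $j$ and $T-1-j$ give conjugate eigenvectors with equal eigenvalues.

For $\zeta=e^{\mathrm i\varphi_j}$, we have $\zeta^T=-1$, and therefore
$$\Big|\sum_tz^s_t\zeta^t\Big|=\frac2{|\zeta-1|}=\frac1{\sin(\varphi_j/2)}.$$
It follows that $(z^s)^\top\Sigma^{-1}z^s=\gamma^2$ for every $s$.

Let $\xi\sim\mathcal N(0,\Sigma)$ and $G_s=(z^s)^\top\Sigma^{-1}\xi/\gamma$. Then
$$G_s\sim\mathcal N(0,1),\qquad\operatorname{Cov}(\xi_t,G_s)=z^s_t/\gamma.\tag{14}$$
Choose $a\ge0$ with $\Pr(G_s>a)=p$, and let $\psi(x)=\frac12+\frac1{2p}\mathbf 1\{x>a\}$. Define $P_s$ as the law of $(\mathbf 1\{\xi_t>0\})_{t\le T}$ after tilting the Gaussian measure by the density $\psi(G_s)$.

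**(a)** The vectors $z^{s-1}$ and $z^s$ differ only in coordinate $s$. By (14), the centered Gaussian vectors $(G_{s-1},(\xi_t)_{t\ne s})$ and $(G_s,(\xi_t)_{t\ne s})$ have the same covariance, and hence the same law. The tilted marginals therefore agree.

**(b)** This follows from $\sup\psi/\inf\psi=1+1/p$.

**(c)** Let $G$ and $N$ be independent standard normal variables. The correlation of $\xi_t$ with $G_0$ is $1/\gamma$, and with $G_T$ it is $-1/\gamma$. The difference of the two means is thus
$$\tfrac12\Pr\Big(\sqrt{1-\gamma^{-2}}\,|N|<G/\gamma\ \Big|\ G>a\Big)\ \ge\ \tfrac14\Pr(|N|<a'/\gamma),$$
where $a'$ is defined by $\Pr(G>a')=p/2$. Since $p/2\le1/4$, the Gaussian tail estimate gives $a'\ge c\sqrt{\ln(1/p)}$. Together with $\gamma\le2+\ln T$, this proves (c). ∎

## I. Proof of Theorem 2

Let $p\le1/2$, and draw $W^T\sim P_T$. For $s=T,\dots,1$, obtain $W^{s-1}$ from $W^s$ by resampling coordinate $s$ from its conditional law under $P_{s-1}$. By Lemma 6(a), $W^s\sim P_s$. By construction, $W^s=(W^T_{\le s},W^0_{>s})$.

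Set $Y=W^T$. Using an independent coin, let $X=W^0$ with probability $\eta=1/4$, and $X=Y$ otherwise. With $B=1+1/p$, Lemma 6(b) gives, for every $y\in\{0,1\}^T$,
$$\Pr\big((Y_{\le s},X_{>s})=y\big)=(1-\eta)P_T(y)+\eta P_s(y)\le(1-\eta+\eta B)P_T(y).$$
The sub-event $X=Y=y$ has probability at least $(1-\eta)P_T(y)$. The left side of (8) is therefore at least
$$\frac{1-\eta}{1-\eta+\eta B}=\frac{3p}{4p+1}\ge p.$$
Lemmas 5 and 6(c) now give the first claim.

For $p>1/2$, use the distributions for parameter $1/2$, so that $B=3$. Choose $\eta$ with $\eta/(1-\eta)=(1-p)/3$. The ratio above becomes $1/(2-p)\ge p$, and $\eta\ge(1-p)/4$. ∎

## J. Proof of Theorem 3

We extend the multi-scale argument of [1] to $S$ states. Consider the automaton that plays action $i$ in state $i$, and moves to state $j$ on receiving the reward $(Sz+j)/(2S)$, where $z\in\{0,1\}$ and $j\in[S]$. Let $\Pi$ consist of its $S$ choices of initial state.

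Put $d=\lceil\log_2T\rceil+1$ and $\delta=\ln(S-2)/d\le1$. Draw the following independently:

- a standard Laplace variable for each dyadic interval of $\{1,\dots,2^{d-1}\}$, with $M_t$ the sum over the $d$ intervals containing $t$;
- uniform permutations $\pi_t$ of $[S]$ and a uniform state $i_1$, with $i_{t+1}=\pi_t(i_t)$;
- thresholds $\vartheta_t$ uniform on $[-4\sqrt d,4\sqrt d]$.

In round $t$, action $i$ has $j=\pi_t(i)$ and $z=\mathbf 1\{M_t+\delta\mathbf 1\{i=i_t\}>\vartheta_t\}$. The policy started at $i_1$ then plays $i_t$ in every round.

Fix a deterministic player with actions $a_t$, and put $I_t=\mathbf 1\{a_t=i_t\}$. After round $t$, additionally reveal $M_t+\delta I_t$ and $\vartheta_t$ to her. Say that she *switches* if $a_{t+1}\ne\pi_t(a_t)$. Without a switch, $I$ is unchanged. A switch takes $1$ to $0$, and takes $0$ to $1$ with probability $1/(S-1)$.

Fix her observations through round $t$. Let $u\le t$ be the round following her last switch, or $u=1$ if there is none. Map each path with $I_t=1$ to the path obtained by setting $I_u=\dots=I_t=0$. This map is injective, and it multiplies the product of the initial and transition probabilities by at least $S-2$.

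The observations stay the same if $M$ is raised by $\delta$ from round $u$ onwards. That suffix is a disjoint union of at most $d$ dyadic intervals, so the noise density is multiplied by at least $e^{-\delta d}=1/(S-2)$. Hence $\Pr(I_t=0)\ge1/2$.

By Chebyshev's inequality, $\Pr(|M_t|>3\sqrt d)\le2/9$. The term $j/(2S)$ has the same mean for the player and for the policy, and $\vartheta_t$ is independent of $(I_t,M_t)$. The expected regret in round $t$ is thus at least
$$\frac12\cdot\frac{\delta}{8\sqrt d}\Big(\frac12-\frac29\Big)\ge\frac{c\ln S}{\ln^{3/2}T}.$$
Summing over $t$ completes the proof. ∎
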